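# A Tight Rounding Algorithm for Multilayer Global Routing on Unblocked Grids of Bounded Aspect Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of routing a maximum-weight set of nets in a multilayer grid, with each net confined to one layer and no edge capacity exceeded. Saad, Terlaky, Vannelli and Zhang gave a guarantee that loses a factor of order at least $M^{1/c}$, where $M$ is the number of edges and $c$ is the minimum capacity. For a full rectangular grid of bounded aspect ratio, arbitrary integer capacities with $c\ge1$, and nets of at most $k$ pins, we give a randomized polynomial-time algorithm with ratio $O(k^{1/(2c)})$ in expectation. The number of pins thus replaces the size of the chip, and the exponent is halved. On the same grids, for fixed $\epsilon$, capacities of order $\epsilon^{-2}\ln(k/\epsilon)$ suffice for a $(1-\epsilon)$-approximation. We also show that the ratio $k^{1/(2c)}$ matches the integrality gap up to an absolute constant. For fixed $c$ and unrestricted $k$, no smaller exponent is achievable unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

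## 1 Introduction

A global router chooses a Steiner tree for each net in a grid whose edges have limited capacity. When several layers are available, keeping a net in one layer saves vias and eases detailed routing. Saad, Terlaky, Vannelli and Zhang [13] therefore asked for the largest set of nets that can be routed in this way.

They solved the linear programming (LP) relaxation approximately and applied the randomized rounding of Raghavan and Thompson [11]. Let $M$ be the number of edges, $c$ the minimum capacity, and $r$ the ratio of a Steiner tree algorithm. Their Theorem 3 guarantees $(1-\epsilon)v\,OPT/r$ less an additive term, where the scaling factor $v$ is below $M^{-1/c}$. Their Theorem 4 guarantees $(1-\epsilon)OPT/r$ in pseudopolynomial time, provided that $c$ is at least of order $\epsilon^{-2}$ times the logarithm of the number of constraints. Both results weaken as the chip grows.

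Rounding with alterations, as in Bansal, Korula, Nagarajan and Srinivasan [1], gives ratio $O(\Delta^{1/c})$ when the trees have at most $\Delta$ edges. The exponent $1/c$ is optimal for general packing constraints, and $\Delta$ grows with the chip even for two-pin nets.

Constant ratios are known for two-pin nets. Kleinberg and Tardos [10] obtained one for the unit-capacity grid. Chekuri, Khanna and Shepherd [6] and Séguin-Charbonneau and Shepherd [14] obtained one for unweighted pairs in planar graphs, with congestion 4 and 2 respectively. Henzinger and Leonardi [9] studied multicast on unit-capacity grids, in a model that rewards individual terminals and does not require a net to be completed. To our knowledge, no published ratio for $k$-pin nets and general grid capacities is independent of the size of the grid.

We prove three results. The first two hold for any number of layers, arbitrary weights and arbitrary positive integer capacities. We state them here for bounded aspect ratio; Section 5 gives the bounds for every rectangle.

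- A randomized polynomial-time algorithm has ratio $O(k^{1/(2c)})$ in expectation, measured against the LP optimum (Theorem 1). In particular, the ratio is $O(\sqrt k)$ when $c=1$, and it is constant when $k$ is bounded.
- For fixed $\epsilon$, an expected $1-\epsilon$ fraction of the LP optimum can be routed in polynomial time once $c$ exceeds a constant multiple of $\epsilon^{-2}\ln(k/\epsilon)$ (Theorem 2).
- The integrality gap is $\Omega(k^{1/(2c)})$ for all $k$ and $c$, even on one square layer with uniform capacities. For fixed $c$ and unrestricted $k$, achieving a smaller exponent is NP-hard (Theorem 3).

The algorithm samples trees from the LP solution. An overload far from the pins is repaired by cutting the offending trees and reconnecting them along surrounding rings. Near the pins, we show that a grid of capacity $c$ can serve $2c$ nets at once. A net is therefore lost essentially only when $2c$ other nets appear near one of its pins.

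Several ingredients have precedents. Sampling followed by deletion is the scheme of [1]. Rerouting along concentric cycles is a familiar device for disjoint paths; see, for example, [10]. Declaring a box bad when it contains two separate bad smaller boxes is a standard multiscale argument, as in Gács [7]. Our lower bound places in the grid a packing construction of the kind used in [1, 2, 5].

Section 2 gives the model and the results we quote. Section 3 describes the rings, and Section 4 the local routing of $2c$ nets. Section 5 combines them. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Mathematical Model

The input consists of the following.

- $G=(V,E)$: the full grid with $h$ rows and $w\ge h$ columns of vertices, and $M=|E|$ edges. Its aspect ratio is $\rho=w/h$.
- $\mathcal L$: the set of layers.
- $c_{e,l}$: the integer capacity of edge $e$ on layer $l$. We assume $c=\min_{e,l}c_{e,l}\ge1$.
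- $\mathcal I$: the set of nets. Net $i$ has a weight $p_i>0$ and a set $V_i\subseteq V$ of at least two pins. We put $k=\max_i|V_i|$.

Our bounds are expressed through
$$\kappa=\rho(k+\rho),$$
which equals $k+1$ on a square grid. Let $\mathcal T_i$ be the set of trees of $G$ containing $V_i$. With weights added, the program of [13] is
$$
\begin{aligned}
\max\quad&\sum_{l}\sum_{i}\sum_{T\in\mathcal T_i}p_i\,x_i(T,l)\\
\text{s.t.}\quad&\sum_i\sum_{T\in\mathcal T_i:\,e\in T}x_i(T,l)\le c_{e,l}&&\forall e,l,\\
&\sum_l\sum_{T\in\mathcal T_i}x_i(T,l)\le1&&\forall i,\\
&x_i(T,l)\in\{0,1\}&&\forall i,T,l.
\end{aligned}\tag{1}
$$
Let $OPT$ be its optimum and $OPT_f$ the optimum of its LP relaxation.

**Proposition 1** [13, 4] *For each fixed $\epsilon>0$, a fractional solution of value at least $(1-\epsilon)OPT_f$, with polynomially many nonzero entries, can be found in polynomial time.*

**Proof.** Proposition 1 of [13], which builds on [8], solves a packing LP with $m$ rows within a factor $(1-\epsilon)/r$ using $O(m\epsilon^{-2}\ln m)$ calls to an $r$-approximate block solver. Here the block problem is solved by one minimum Steiner tree computation for each net and layer. Since $G$ is planar, the approximation scheme of [4] allows any fixed $r>1$. ∎

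**Sampling.** Given such a solution $x$ and a number $v\in(0,1]$, each net $i$ independently picks the pair $(T,l)$ with probability $v\,x_i(T,l)$. With the remaining probability it picks nothing. The layers are then processed separately.

In Sections 3–5 we fix a layer and write $c_e$ for its capacities. Let $S$ be the set of nets that picked this layer, and let $T_i$ be the tree picked by $i\in S$. We write $\Pr^*$ for probability conditioned on a fixed net $i^*$ having picked a fixed tree in this layer. The choices of the nets remain independent under $\Pr^*$.

For $\sigma\subseteq E$, let $c(\sigma)=\sum_{e\in\sigma}c_e$, and let $N(\sigma)$ be the number of nets in $S$ whose trees use an edge of $\sigma$. For $0<\mu\le1$ put $q(\mu)=\mu\exp(1-\mu)$. For every positive integer $t$,
$$
v\,c(\sigma)\le\mu t\quad\Longrightarrow\quad{\Pr}^*[N(\sigma)>t]\le q(\mu)^t.\tag{2}
$$
Indeed, the nets other than $i^*$ must contribute at least $t$. Their contribution is a sum of independent indicators with mean at most $\mu t$, so (2) is the Chernoff bound. Note that $q(\mu)\le\min\{1,3\mu\}$ and $q(1-\eta)\le\exp(-\eta^2/2)$.

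We also use the van den Berg–Kesten–Reimer inequality [3, 12]. For events $\mathcal A,\mathcal B$ in a finite product probability space, let $\mathcal A\,\square\,\mathcal B$ be the event that there are two disjoint sets of coordinates whose values force $\mathcal A$ and $\mathcal B$, respectively. Then
$$\Pr[\mathcal A\,\square\,\mathcal B]\le\Pr[\mathcal A]\Pr[\mathcal B].\tag{3}$$

Distances between grid points are measured in the maximum norm.

## 3 A Rerouting Algorithm Based on Rings

The construction has two positive integer parameters, $b$ and $g$. The rings will use at most $g$ units of each edge. Call an edge *heavy* if $c_e\ge b+g$, and *light* otherwise. Put
$$a=\lceil b/g\rceil,\qquad R=640a,\qquad R_j=4^jR.$$
In this section we assume $h\ge2R$, and we let $J$ be the largest integer with $2R_J\le h$. Any fixed vertex may serve as the origin.

### 3.1 Choosing the nets to reroute

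For $0\le j\le J$, a *box of level $j$* is a set
$$[mR_j,(m+1)R_j)\times[nR_j,(n+1)R_j),\qquad m,n\in\mathbb Z,$$
that meets $V$. Its *children* are the at most 16 boxes of level $j-1$ inside it. An edge *belongs to* the boxes that contain its left or lower end.

A *test* is a pair $(\sigma,t)$. A set of nets *passes* the test if at most $t$ of their trees use an edge of $\sigma$. We attach tests to boxes as follows.

- Each box of level 0 has the test $(\sigma,b)$, where $\sigma$ is its set of light edges.
- Each heavy edge $e$ has the test $(\{e\},c_e-g)$. It is attached to the box of $e$ at level $\min\{J,\lfloor\log_2((c_e-g)/b)\rfloor\}$.

A box of level $j$ has at most $3R_j^2$ tests. Their thresholds satisfy $t\ge b2^j$, and also $t+1\le b2^{j+1}$ if $j<J$.

A set $W\subseteq S$ is an *obstruction* of a box $B$ if either

1. $W$ consists of $t+1$ nets whose trees use $\sigma$, for a test $(\sigma,t)$ attached to $B$; or
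2. $W$ is the union of two disjoint obstructions of children of $B$, possibly of the same child.

By induction, an obstruction at level $j<J$ has at most $b2^{j+1}$ nets.

**Lemma 1** *Let $0<\mu\le1$, suppose that $v\,c(\sigma)\le\mu t$ for every test, and put $\gamma=3072R^2q(\mu)^b$. Under $\Pr^*$, a given box of level $j$ has an obstruction with probability at most $\gamma^{2^j}/512$.*

**Proof.** By (2), an obstruction of the first kind exists with probability at most
$$3R^2\,16^j\,q(\mu)^{b2^j}\le\gamma^{2^j}/1024,$$
where we used $(3072R^2)^{2^j}\ge3072R^2\,16^j$.

Whether $W$ is an obstruction depends only on the choices of the nets in $W$. We can therefore apply (3) to each pair of children. By induction, an obstruction of the second kind exists with probability at most
$$256\left(\gamma^{2^{j-1}}/512\right)^2=\gamma^{2^j}/1024.$$
Adding the two bounds proves the lemma. ∎

The procedure in Table 1 takes a box $B$ and a set $U\subseteq S$. It either succeeds or returns an obstruction of $B$ contained in $U$.

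| Step | $\mathrm{Solve}(B,U)$ |
|---|---|
| 1 | If $U$ fails a test $(\sigma,t)$ of $B$, return $t+1$ nets of $U$ that use $\sigma$. |
| 2 | If $B$ has level 0, let $P_B$ be the nets of $U$ using a light edge of $B$, and succeed. |
| 3 | Call $\mathrm{Solve}(B',U)$ for every child $B'$. If all succeed, set $P_B=\emptyset$ and succeed. |
| 4 | Otherwise let $W$ be one of the returned sets. Discard the other results and call $\mathrm{Solve}(B',U\setminus W)$ for every child $B'$. |
| 5 | If all these calls succeed, set $P_B=W$ and succeed. If one returns $W'$, return $W\cup W'$. |

Table 1: Selection of the nets to be rerouted.

We run $\mathrm{Solve}(B,S)$ for every box of level $J$. Each run makes $O(32^J)=O(h^{5/2})$ calls, so the time is polynomial. If a run does not succeed, we route nothing in this layer.

Otherwise every box $B$ has a final set $P_B$ and a final argument $U_B$. These have the following properties.

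- $U_B=S$ at level $J$, and $U_{B'}=U_B\setminus P_B$ for each child $B'$ of $B$.
- $U_B$ passes all tests attached to $B$.
- $|P_B|\le b2^j$ at level $j$.
- At level $j\ge1$, the set $P_B$ is nonempty only if a child of $B$ has an obstruction.

### 3.2 Placing the rings

The *offsets* of level $j$ are the odd multiples of $20\cdot2^j$ in the interval $(0,R_j/4)$. There are $4a2^j$ of them. Divide them into four equal groups, one for each pair of parities of $(m,n)$.

Let $B$ be the box of level $j$ with indices $(m,n)$. Give each net of $P_B$ an offset $d$ from the group of $B$, using each offset for at most $g$ nets. This is possible because $ga2^j\ge b2^j$. The net receives the *square*
$$[mR_j-d,(m+1)R_j+d]\times[nR_j-d,(n+1)R_j+d].$$
The vertices of $G$ in this square form its *region* $D$. The part of $G$ on the boundary of the square is its *ring* $C$. The region contains both ends of every edge belonging to $B$.

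The side of the square is less than $1.5R_j<h-1$. Hence $D$ contains at most one corner of $G$. Also, $C$ consists of whole sides of the rectangle $D$, including at least one horizontal and one vertical side. Thus, even when the square extends beyond the chip,
$$
C\text{ is connected, and every edge leaving }D\text{ has its inner end on }C.\tag{4}
$$

**Lemma 2** *Let $X$ be an axis-parallel rectangle with sides of length at most 18. At most $g$ nets have a square with a horizontal side meeting $X$, and none does if $X$ meets the horizontal axis. The same holds with "vertical" in place of "horizontal". In particular, each edge lies on rings of at most $g$ nets.*

**Proof.** A horizontal side of level $j$ has ordinate $nR_j-d$ or $(n+1)R_j+d$. This is an odd multiple of $20\cdot2^j$, and so a nonzero multiple of 20. Thus $X$ meets at most one line carrying such sides, and none if it meets the horizontal axis.

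The ordinate determines $j$. Since $0<d<R_j/4$, it then determines $d$ and $n$, and $d$ determines the parity of $m$. Sides on this line with different values of $m$ are therefore at distance at least $R_j-2d>18$. So all horizontal sides meeting $X$ come from one box and one offset. The vertical case is symmetric. ∎

### 3.3 Repairing the trees

A net $i\in S$ *survives* if all runs succeed and no region of level at least 1, of any net, comes within distance $3R$ of a pin of $i$. A surviving net *keeps* an edge $e\in T_i$ if at least one of the following holds.

- **(K1)** Both ends of $e$ are within distance $2R$ of some pin of $i$.
- **(K2)** The edge $e$ is heavy, and $i\in U_B$ for the level-0 box $B$ of $e$.

Let $H_i$ consist of the edges kept by $i$ and all the rings of $i$.

**Proposition 2**

*(a) For every surviving net $i$, the graph $H_i$ connects $V_i$.*

*(b) Each heavy edge $e$ is kept by at most $c_e-g$ nets.*

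*(c) Under the hypothesis of Lemma 1, $\Pr^*[i^*\text{ does not survive}]\le2\kappa\gamma$.*

**Proof.** (a) Suppose that $e\in T_i$ is not kept, and let $B$ be its box of level 0. If $i\notin U_B$, then $i\in P_{B'}$ for a larger box $B'$ of $e$. If $i\in U_B$, then $e$ is light and $i\in P_B$. In either case some region of $i$ contains both ends of $e$.

Consider the regions of $i$ that are maximal under inclusion, with one ring for each. We claim that if two of them, $D$ and $D'$, intersect, then so do their rings $C$ and $C'$.

Suppose that the rings are disjoint. The rectangle $D'$ is connected, meets $D$, and is not contained in $D$. By (4) it contains a vertex of $C$. Since $C$ is connected and avoids $C'$, (4) gives $C\subseteq D'$. Likewise $C'\subseteq D$. The inner end of an edge leaving $D\cup D'$ would now lie on both rings, so $D\cup D'=V$. This is impossible, because each region contains at most one corner of $G$. The claim follows.

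Assign to each vertex $u$ a component $\phi(u)$ of $(V,H_i)$. If $u$ lies in a maximal region, $\phi(u)$ is the component containing the ring of that region; the claim makes this well defined. Otherwise $\phi(u)$ is the component containing $u$.

Let $uu'$ be an edge of $T_i$. If its ends lie in a common maximal region, then $\phi(u)=\phi(u')$. If not, the edge is kept, and by (4) each end lies on the ring of any maximal region containing it. Then $u\in\phi(u)$ and $u'\in\phi(u')$, so again $\phi(u)=\phi(u')$. Hence $\phi$ is constant on $T_i$.

It remains to check that $u\in\phi(u)$ for a pin $u$ lying in a maximal region $D$. Since $i$ survives, $D$ has level 0. By (K1), all edges of $T_i$ inside $D$ are kept. If $T_i$ lies entirely in $D$, then (a) holds at once. Otherwise $T_i$ contains a path inside $D$ from $u$ to the ring, and so $u\in\phi(u)$.

(b) If $i$ keeps $e$ by (K1), then $P_B=\emptyset$ for every box $B$ of $e$ at level at least 1, since otherwise $i$ would not survive. So under either rule, $i\in U_B$ for every box $B$ of $e$. The test of $e$ is attached to one of these boxes, and $U_B$ passes it.

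(c) We may assume $\gamma\le1/2$. A region of level $j+1$ has diameter less than $6R_j$, and it meets a box of level $j$ that has an obstruction. If the region comes within $3R$ of a pin, that box comes within $9R_j$ of the pin. There are at most $20^2<512$ such boxes. By Lemma 1, each pin contributes a failure probability of at most $\sum_j\gamma^{2^j}\le2\gamma$.

Since $R_J>h/8$, there are at most $10(8\rho+2)\le100\rho$ boxes of level $J$. So some run fails with probability at most $\rho\gamma$. The total is at most $(2k+\rho)\gamma\le2\kappa\gamma$. ∎

## 4 A Local Algorithm for $2c$ Nets per Cell

We next show that capacity $c$ is enough when at most $2c$ nets are present near each point, apart from one horizontal and one vertical strip, where the limit is $c$. The set of nets present may vary from place to place.

Assume $h\ge5$. Split the columns of $G$ into $\lfloor w/5\rfloor$ intervals. One designated *central* interval has between 5 and 9 columns, and the others have exactly 5. Split the rows in the same way.

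The products of these intervals are the *cells*. The cells in the central columns or the central rows form the *cross*. The *block* of a cell is its union with the at most eight surrounding cells. A block has sides of length at most 18.

Suppose each net $i$ is given an edge set $F_i$. We say that $i$ *occupies* a cell if an edge of $F_i$ has an end in the cell. We say that $i$ *claims* a cell if an edge of $F_i$ has an end in its block.

**Proposition 3** *Suppose that every cell is claimed by at most $2c$ nets, and every cell of the cross by at most $c$ nets. Then one can construct edge sets $F_i'$ in polynomial time such that*

- *every edge of $G$ lies in at most $c$ of the sets $F_i'$;*
- *the ends of every edge of $F_i$ are joined by a path in $F_i'$.*

**Proof.** Give each edge with both ends in the cross to the nets that claim the cells of both its ends. There are at most $c$ such nets.

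Now let $Q$ be a cell outside the cross. Give its vertices local coordinates $\{0,\dots,4\}^2$, with both coordinates increasing toward the cross. Let $Q_x$, $Q_y$ and $Q_{xy}$ be the next cells in the first direction, the second direction and the diagonal direction. All three exist.

The cell $Q$ *owns* the edges from each of its vertices $(x,y)$ to $(x+1,y)$ and to $(x,y+1)$. We say that these edges *start* at $(x,y)$. No edge has two owners, and no owned edge has both ends in the cross. The vertices $(5,z)$ and $(z,5)$ with $0\le z\le4$ are the *exits* of $Q$.

Let $A$ be the union of the following six paths, each given by its ends and corners:
$$
\begin{array}{lll}
(0,0),(3,0),(3,5);&\quad(3,2),(5,2);&\quad(0,3),(0,4),(3,4);\\
(0,1),(1,1),(1,4);&\quad(0,2),(1,2);&\quad(4,0),(5,0).
\end{array}
$$
Let $A^\top$ be obtained from $A$ by exchanging the coordinates. Table 2 lists the edges of $A$. In each column of the table the two entries are disjoint, so $A$ and $A^\top$ share no edge.

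| $z$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $x$ such that a horizontal edge starts at $(x,z)$ | 0, 1, 2, 4 | 0 | 0, 3, 4 | none | 0, 1, 2 |
| $y$ such that a vertical edge starts at $(z,y)$ | 3 | 1, 2, 3 | none | 0, 1, 2, 3, 4 | none |

Table 2: The edges of $A$.

Arrange the nets claiming $Q$ in at most $c$ pairs, adding a dummy net if necessary. Within each pair, distribute the edges owned by $Q$ as follows.

- If neither net occupies $Q$, they receive $A$ and $A^\top$.
- If exactly one occupies $Q$, it receives all owned edges outside $A$, and the other receives $A$.
- If both occupy $Q$, one receives the horizontal owned edges and the other the vertical ones.

Let $F_i'$ be the set of all edges given to $i$. Each pair uses an edge at most once, so every edge is used at most $c$ times. The distribution has two further properties.

**(P1)** *If $i$ occupies $Q$, its edges join every vertex of $Q$ to an exit.*

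This is clear for the horizontal edges and for the vertical edges. For the complement of $A$, note that $(3,2)$ is the only vertex at which two edges of $A$ start. From any other vertex we can keep increasing a coordinate until we reach an exit or $(3,2)$. From $(3,2)$, the path through $(2,2)$ straight to $(2,5)$ avoids $A$.

**(P2)** *Put $Z=\{(z,0),(0,z):0\le z\le3\}$. If $i$ claims $Q$ without occupying it, one component of its edges contains $Z$, an exit $(5,y)$ with $y\le3$, and an exit $(x,5)$ with $x\le3$. The vertex $(4,0)$ lies in this component or is joined to $(5,0)$. The vertex $(0,4)$ lies in this component or is joined to $(0,5)$.*

For $A$, the first five paths form this component. It contains $(5,2)$, $(3,5)$ and $(0,4)$, and the sixth path joins $(4,0)$ to $(5,0)$. The case of $A^\top$ is symmetric.

Fix a net $i$. The *anchors* of a cell claimed by $i$ are all its vertices if the cell is occupied by $i$ or belongs to the cross. Otherwise they are the vertices of $Z$. We prove the following for every claimed cell $Q$:

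> The anchors of $Q$ lie in one component $K(Q)$ of $(V,F_i')$. Moreover, $K(Q)=K(Q')$ for every claimed cell $Q'$ that shares a side with $Q$ and is closer to the central cell.

Closeness is measured by the number of horizontal and vertical steps between cells. The proof is by induction on this number.

If $Q$ belongs to the cross, then so does $Q'$, and $i$ has all the edges inside and between them.

If $Q$ is outside the cross and is not occupied, then $Q'$ is $Q_x$ or $Q_y$. The corresponding exit in (P2) is an anchor of $Q'$, and the statement follows.

Finally, let $Q$ be outside the cross and occupied. Then $Q_x$, $Q_y$ and $Q_{xy}$ are all claimed. By induction they have a common component $K$. An exit $(5,y)$ is an anchor of $Q_x$, unless $y=4$ and $Q_x$ is an unoccupied cell outside the cross. In that case (P2), applied to $Q_x$, shows that $(5,4)$ lies in $K$ or is joined to $(5,5)$. The latter vertex is an anchor of $Q_{xy}$. Thus all exits $(5,y)$ lie in $K$, and by symmetry so do all exits $(x,5)$. By (P1), all of $Q$ lies in $K$. This completes the induction.

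The ends of an edge of $F_i$ are anchors of one occupied cell, or of two occupied cells sharing a side. In the second case one of the two cells is closer to the central cell. In both cases the ends lie in the same component. ∎

## 5 The Approximation Algorithm

The algorithm solves the LP, samples trees, repairs them by Proposition 2, and reroutes the rings and the remaining light edges by Proposition 3.

**Theorem 1** *There are an absolute constant $\beta_1$ and a randomized polynomial-time algorithm with the following property. For every instance of (1) on a full rectangular grid with $c\ge1$, the algorithm returns a feasible routing of expected weight at least*
$$\frac{OPT_f}{\beta_1\,\kappa^{1/(2c)}},\qquad\text{where }\kappa=\rho(k+\rho).$$
*For bounded aspect ratio, the approximation ratio is $O(k^{1/(2c)})$.*

**Proof.** Take $b=2c$ and $g=c$. Then $R=1280$, and an edge is light exactly when $c_e<3c$. Define
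$$\Lambda=6(10R+1)^2,\qquad\theta=\frac1{20000R^2},\qquad v=\frac{\theta}{3\Lambda}\,\kappa^{-1/(2c)},\qquad\mu=\Lambda v.$$
Writing $q=q(\mu)$, we have $q\le\theta\kappa^{-1/(2c)}$, and hence
$$q^c\le\theta/\sqrt\kappa,\qquad q^{2c}\le\theta/\kappa.\tag{5}$$

Compute a fractional solution of value at least $OPT_f/2$, and sample with factor $v$. In each layer we will route a feasible subset of $S$ that contains $i^*$ with conditional probability at least $1/2$. The procedure does not depend on $i^*$ or on the conditioning. The expected weight is then at least $v\,OPT_f/4$, as required.

*Narrow grids.* Suppose $h<2R$. Route all sampled trees if no edge is overloaded, and none otherwise. Here $M\le2\rho h^2\le8R^2\sqrt\kappa$. By (2) and (5), the failure probability is at most $Mq^c\le8R^2\theta<1/2$. From now on assume $h\ge2R$.

*Selection of nets.* Choose the positions of the two central intervals of Section 4 uniformly at random, independently of the sampling. Put the origin in the central cell and run the construction of Section 3.

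For a pin $u$, let $\sigma_u$ be the set of light edges with both ends within distance $5R$ of $u$. Call $u$ *crowded* if

- $N(\sigma_u)>2c$, or
- $u$ is within distance $3R$ of the cross and $N(\sigma_u)>c$.

*Accept* each surviving net that has no crowded pin. For an accepted net $i$, let $F_i$ consist of its rings and its kept light edges. For other nets put $F_i=\emptyset$.

*Feasibility.* We check the hypothesis of Proposition 3 for a cell $Q$ with block $X$.

First suppose that no accepted net keeps a light edge with an end in $X$. Then every claim on $Q$ comes from a ring, and Lemma 2 gives at most $2c$ claims. If $Q$ belongs to the cross, then $X$ meets an axis, and there are at most $c$ claims.

Otherwise, some accepted net keeps such an edge. It does so by (K1), because of one of its pins $u$. All of $X$ is then within distance $2R+18\le3R$ of $u$. Since this net survives, no ring of level at least 1 meets $X$.

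If a level-0 ring of a net $i$ meets $X$, its region lies within distance $4.5R$ of $u$ and contains a light edge of $T_i$. That edge is in $\sigma_u$. Any kept light edge with an end in $X$ is also in $\sigma_u$. So every net claiming $Q$ is counted by $N(\sigma_u)$. As $u$ is not crowded, there are at most $2c$ such nets, and at most $c$ if $Q$ belongs to the cross.

Apply Proposition 3. Give each accepted net $i$ the set $F_i'$ together with its kept heavy edges. By Propositions 2(a) and 3, these edges connect $V_i$, so they contain a Steiner tree. A light edge is used at most $c\le c_e$ times. By Proposition 2(b), a heavy edge is used at most $(c_e-c)+c=c_e$ times.

*Probability of acceptance.* We have $c(\sigma_u)\le\Lambda c$, and the same bound holds for the light edges of a box of level 0. A heavy edge satisfies $c_e\le\frac32(c_e-c)$. So the hypothesis of Lemma 1 holds. For every position of the cross, Proposition 2(c) and (5) show that $i^*$ fails to survive with probability at most
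$$2\kappa\cdot3072R^2q^{2c}\le6144R^2\theta.$$

Each central interval has at least $h/10$ possible positions, and at most $2R$ of them come within distance $3R$ of a given pin. So the pin is that close to the cross with probability at most $40R/h$. Also, $k\le hw$ gives $(k/h)^2\le\rho k\le\kappa$. By (2), (5) and the independence of the cross, $i^*$ has a crowded pin with probability at most
$$kq^{2c}+40R\,\frac kh\,q^c\le(1+40R)\theta.$$
The two failure probabilities sum to less than $1/2$. ∎

Since $\kappa\le2w^2$, the ratio is $O(w^{1/c})$ on every rectangle. Up to an absolute constant it is therefore never worse than the bound of [13]. On a square grid it is $O(M^{1/(2c)})$ even for nets of unrestricted size.

When capacities are large, we can reserve a small share of every edge for the rings, and Section 4 is not needed.

**Theorem 2** *There is an absolute constant $\beta_2$ such that the following holds for each fixed $\epsilon\in(0,1)$. On a full rectangular grid with*
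$$c\ge\beta_2\,\epsilon^{-2}\ln(\kappa/\epsilon),$$
*a randomized polynomial-time algorithm returns a feasible routing of expected weight at least $(1-\epsilon)OPT_f$.*

**Proof.** Put $\eta=\epsilon/5$, $g=\lceil\eta c\rceil$ and $b=c-g$. For large $\beta_2$ we have $g\le2\eta c$, $b\ge c/2$ and $R=O(1/\epsilon)$. All edges are heavy.

Sample with $v=1-3\eta$ from a fractional solution of value at least $(1-\eta)OPT_f$. With $\mu=1-\eta$,
$$vc_e\le(1-\eta)(1-2\eta)c_e\le\mu(c_e-g).$$
Thus the hypothesis of Lemma 1 holds, and $q(\mu)^b\le\exp(-\eta^2c/4)$.

If $h\ge2R$, route each surviving net inside $H_i$. This is feasible by Proposition 2(a), (b) and Lemma 2. By Proposition 2(c), a sampled net is lost with conditional probability at most
$$6144R^2\kappa\exp(-\eta^2c/4).$$
If $h<2R$, use the rule for narrow grids from Theorem 1. Its failure probability is at most $8R^2\rho\,q(\mu)^c$, which is smaller.

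Since $\kappa\ge3$ and $R=O(1/\epsilon)$, the displayed bound is at most $\eta$ when $\beta_2$ is large enough. The expected weight is at least $(1-\eta)^2(1-3\eta)OPT_f\ge(1-\epsilon)OPT_f$. ∎

## 6 Matching Lower Bounds

A large square of vertices can be spanned by $2c$ nets but not by $2c+1$. This accounts for the exponent in Theorem 1.

**Theorem 3** *Consider instances with one layer, a square grid, and all capacities equal to $c$.*

*(a) For all $c\ge1$ and $k\ge2$, there is an instance with at most $k$ pins per net and $OPT_f/OPT\ge k^{1/(2c)}/18$.*

*(b) Fix $c\ge1$ and $0<\epsilon<1/(2c)$, and let $k$ be part of the input. There is no polynomial-time $O(k^{1/(2c)-\epsilon})$-approximation unless $\mathrm P=\mathrm{NP}$, and no randomized one unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Proof.** Let $\Gamma$ be a graph on $\{1,\dots,n\}$ with at least one edge, where $n\ge2c+1$. Let $\mathcal Y$ be the family of sets of $2c+1$ vertices that contain an edge of $\Gamma$. Every vertex lies in a member of $\mathcal Y$.

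Put $s=2c+2$, and take a square grid with $n+s|\mathcal Y|$ rows. Divide the indices larger than $n$ into intervals $I_Y$ of $s$ indices, one for each $Y\in\mathcal Y$. Net $i\in\{1,\dots,n\}$ has weight 1 and pins
$$V_i=\bigcup_{Y\ni i}I_Y\times I_Y.$$
It has at most $k_n=s^2\binom{n-1}{2c}$ pins.

We claim that a set of nets is routable exactly when it contains no member of $\mathcal Y$.

At most $2s(s+1)$ edges have an end in $I_Y\times I_Y$. A tree containing these $s^2$ vertices uses at least $s^2-1$ such edges: root it at one of them and take the parent edges of the others. Since $(2c+1)(s^2-1)>2cs(s+1)$, the nets of $Y$ cannot all be routed.

Conversely, suppose that at most $2c$ nets of each $Y$ are selected. Give each selected net $i$ the whole of row $i$ and column $i$. For each $Y$, split its selected nets into two groups of at most $c$. Give the first group all rows in $I_Y$ and the second all columns in $I_Y$. Each net receives a connected graph containing its pins, and no capacity is exceeded. This proves the claim.

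Consequently, the routable sets are the sets of at most $2c$ nets and the independent sets of $\Gamma$.

(a) If $k<s^2$, then $k^{1/(2c)}\le s^{1/c}\le4$ and the assertion is trivial. Otherwise take the largest $n\ge2c+1$ with $k_n\le k$, and let $\Gamma$ be complete. Then $OPT=2c$.

For each net, take one tree from the routing above that uses the rows of every $I_Y$, and one from the routing that uses the columns. Giving each tree the value $c/(2c+1)$ is feasible for the LP. Hence $OPT_f/OPT\ge n/(2c+1)\ge n/(3c)$. On the other hand,
$$k^{1/(2c)}<k_{n+1}^{1/(2c)}=s^{1/c}\binom n{2c}^{1/(2c)}\le4\cdot\frac{3n}{2c}=\frac{6n}c.$$
This proves (a).

(b) For fixed $c$ the construction has polynomial size, and $k=O(n^{2c})$. A routing of more than $2c$ nets is an independent set of $\Gamma$. For a smaller routing we output a single vertex, losing a factor of at most $2c$.

An $O(k^{1/(2c)-\epsilon})$-approximation would thus approximate maximum independent set within $O(n^{1-2c\epsilon})$. Zuckerman [15] proved that approximation within $n^{1-\delta}$ is NP-hard for every $\delta>0$. For a randomized algorithm, polynomially many repetitions attain half the expected value with high probability, because that value lies between 0 and $OPT\le n$. ∎

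Theorems 1 and 3(a) give the following.

**Corollary 1** *On square grids with capacities at least $c\ge1$ and nets of at most $k$ pins, the worst-case integrality gap of (1) is $\Theta(k^{1/(2c)})$. The constants are independent of $k$, $c$, the size of the grid and the number of layers.*

## 7 Concluding Remarks

On full grids of bounded aspect ratio with positive capacities, the loss in rounding the multilayer routing LP is of order $k^{1/(2c)}$, and a randomized polynomial-time algorithm attains this bound. Rings confine the risk of losing a net to the neighborhoods of its pins. The two directions of the grid then let $2c$ nets share each neighborhood.

Our constants are large, and we have not tried to optimize them. The rings also need every edge to have positive capacity, so the results do not cover layers with blocked edges. We leave open whether the dependence on the aspect ratio can be removed and whether the algorithm can be made deterministic.
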